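\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\tilde{\mathcal{L}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\etr}{\varepsilon_{tr}}
\newcommand{\hp}{\hat{\pi}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{A Short Consistency Proof for\\ Scalable Implicit Graphon Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A graphon describes random graphs of every size through one function on the unit square.
Scalable Implicit Graphon Learning (SIGL), due to Azizpour, Zilberstein and Segarra, estimates this function by sorting the nodes, pooling the adjacency matrix, and fitting an implicit neural representation (INR).
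Their main theorem bounds the asymptotic mean squared error for an $\cL$-Lipschitz graphon by $\etr+4\cL^2\tau^2$, where $\etr$ is the fitting error and $\tau$ is the sorting error.
We give a short, self-contained proof with the same constants, in which the error is paired with a single block-constant test matrix.
The proof accounts for the cross terms and for the dependence of the ordering on the edges, both of which the original argument omits.
\end{abstract}

\section{INTRODUCTION}

Networks collected from a common source usually differ in size and come with no correspondence between their nodes.
A graphon~\citep{lovasz} models such a collection by giving each node a hidden position in $[0,1]$ and letting edge probabilities depend only on positions.
A natural estimator therefore orders the nodes and then smooths the reordered adjacency matrix.

SIGL~\citep{sigl} performs the first task with a graph neural network (GNN) and the second with an INR.
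Its theoretical guarantee, Proposition~1 of that paper, bounds the limiting mean squared error (MSE) by $\etr+4\cL^2\tau^2$.
The published proof connects the estimate to the graphon through a chain of six matrices at two resolutions, using six lemmas and a double limit.
Two of its steps also need justification.
Its Lemma~6 bounds the squared norm of a sum by the sum of the squared norms, and its Lemma~3 computes means and variances as if the learned ordering did not depend on the edges.
Restoring the cross terms by the triangle inequality leads to $(\etr+2\cL\tau)^2$, which does not imply the theorem: at $\etr=\cL\tau=1/4$ it equals $9/16$, while the claimed bound is $1/2$.

In this note, we replace the chain by one \emph{linear} inequality.
The key observation is that \emph{a block-constant test matrix cannot distinguish the sorted adjacency matrix from its histogram}.
Pairing the error with such a matrix removes the pooling step, and the remaining sources of error simply add.
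The note makes two contributions.

\smallskip\noindent
1) We prove the bound, with its original constants and for all values of $\etr$ and $\tau$, from \emph{two short lemmas}.
No oracle histogram, auxiliary resolution, or earlier graphon estimate is needed.

\smallskip\noindent
2) With no additional work, the proof covers \emph{any data-dependent ordering} and any pooling window $h\to\infty$ with $h=o(n)$.
It also yields the bound $(\etr+\sqrt2\,\cL\tau)^2$, which is sharper for small errors.

\medskip\noindent\textbf{Related works.}
The closest work is \citet{sigl}, to whom the estimator and the statement are due; we know of no other proof of their bound.
Their argument adapts the analysis of sorting-and-smoothing by \citet{sas} and quotes two of its lemmas.
Later guarantees, for moment matching~\citep{moments} and for joint degree sorting~\citep{jgs}, concern different estimators.

We borrow two ideas.
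Controlling edge noise by a union bound over all block assignments is standard in graphon estimation~\citep{glz}.
Making a Lipschitz function monotone by adding a linear one comes from the covariance inequalities of \citet{newman80,newman84}; we combine this device with the rearrangement inequality.
The resulting Lemma~\ref{lem:sort} resembles the Efron--Stein inequality, which \citet{bv} study for identically distributed pairs.
We prove the lemma directly.

\section{BACKGROUND}

\paragraph{Graphon.}
Let $\omega:[0,1]^2\to[0,1]$ be symmetric and measurable.
To sample a graph on $n$ nodes, draw independent uniform latent variables $\eta_1,\dots,\eta_n\in[0,1]$.
Given these, the entries $A_{ij}=A_{ji}$, $i<j$, of the adjacency matrix are independent Bernoulli variables with means $\omega(\eta_i,\eta_j)$.
Self-loops may be allowed or not.
For the analysis, we label the nodes so that $\eta_1\le\dots\le\eta_n$.

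\paragraph{INR.}
An INR is a neural network $f_\theta:[0,1]^2\to[0,1]$ that takes coordinates as input.
We use only its range and its Lipschitz constant.
A function $g$ is called $\cL$-Lipschitz if
\[
|g(x,y)-g(x',y')|\le \cL\,(|x-x'|+|y-y'|).
\]
This includes every function that is $\cL$-Lipschitz for the Euclidean distance.

\paragraph{Classical tools.}
We rely on three textbook facts.
\begin{itemize}
\item \emph{Rearrangement}~\citep{hlp}. If $u,v\in\mathbb R^n$ are nondecreasing, then $\sum_i u_iv_{\sigma(i)}\le\sum_i u_iv_i$ for every permutation $\sigma$.
\item \emph{Hoeffding's inequality}~\citep{hoeffding}. A sum of $m$ independent centered variables, each confined to an interval of length $c$, exceeds $t>0$ with probability at most $e^{-2t^2/(mc^2)}$.
\item \emph{Glivenko--Cantelli}~\citep{vdv}. The empirical distribution function of an i.i.d.\ sample converges uniformly, almost surely, to the true one. Evaluating it at the points $\eta_i$ and using bounded convergence gives $\E\max_i|\eta_i-i/n|\to0$.
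\end{itemize}

\section{CONSISTENCY OF IMPLICIT GRAPHON ESTIMATES}

Section~\ref{sec:estimator} recalls the estimator and its two error parameters.
Section~\ref{sec:bound} states the guarantee.

\subsection{The SIGL estimator}\label{sec:estimator}

SIGL receives several graphs sampled from $\omega$.
As in the original analysis, all notation refers to the largest one, which has $n$ nodes.
The others enter only through the learned ordering and the learned INR.
For a matrix $M$ and a permutation $\sigma$, write $M^\sigma_{ij}=M_{\sigma(i)\sigma(j)}$.

\paragraph{Step 1: Sorting.}
A GNN estimates the latent variables, and sorting its outputs gives a permutation $\hp$.
The error of this step is
\begin{equation}\label{eq:tau}
\tau=\max_i|\eta_{\hp(i)}-\eta_i|.
\end{equation}

\paragraph{Step 2: Pooling.}
For an integer window $h$, let $k=\lfloor n/h\rfloor$.
The histogram $\hat H\in[0,1]^{k\times k}$ is
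\[
\hat H_{ab}=\frac1{h^2}\sum_{i=(a-1)h+1}^{ah}\ \sum_{j=(b-1)h+1}^{bh}A^{\hp}_{ij}.
\]

\paragraph{Step 3: Fitting.}
The INR is trained to reproduce the histogram.
The error of this step is
\begin{equation}\label{eq:eps}
\etr=\max_{a,b}|f_\theta(a/k,b/k)-\hat H_{ab}|.
\end{equation}
Formulas~\eqref{eq:tau} and~\eqref{eq:eps} are the meanings that \citet{sigl} give to $\tau$ and $\etr$ in their Lemmas~3 and~4.
Maximizing over all observed graphs can only increase both quantities, so the result below covers that convention too.

\subsection{Asymptotic error bound}\label{sec:bound}

\begin{proposition}[MSE of SIGL]\label{prop:main}
Let $\omega$ be an $\cL$-Lipschitz graphon, and let $h\to\infty$ with $h=o(n)$; for instance, let $h$ be $\log n$ rounded to an integer.
Let the permutation $\hp$ and the $\tL$-Lipschitz function $f_\theta:[0,1]^2\to[0,1]$ depend on the data in any way, where $\tL$ is a constant or, more generally, $\tL=o(n/h)$.
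Then
\begin{equation}\label{eq:main}
\E\|f_\theta-\omega\|_2^2\le\E[\etr+4\cL^2\tau^2]+o(1).
\end{equation}
In particular, when $\tau$ and $\etr$ stand for constants that bound the errors~\eqref{eq:tau} and~\eqref{eq:eps},
\[
\limsup_{n\to\infty}\E\|f_\theta-\omega\|_2^2\le\etr+4\cL^2\tau^2.
\]
\end{proposition}

The Lipschitz condition on $f_\theta$ belongs to the original result: \citet{sigl} impose it in their Lemma~5 and keep $\tL$ fixed in the final limit.
Some condition of this kind is unavoidable.
If $\omega=0$, then $\sin^2(\pi kx)$ fits the histogram exactly and has squared error $3/8$, although $\cL$ may be taken arbitrarily small.

The proof has two ingredients.
Lemma~\ref{lem:sort} shows that misordering costs only $2\cL^2\tau^2$, half of what an entrywise estimate gives, which leaves room for the cross term.
Lemma~\ref{lem:test} is the linear inequality for test matrices.
The proposition follows by substituting one test matrix, chosen according to whether $\etr\le1/2$.
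Appendix~\ref{app:proof} contains the complete argument.

\section{CONCLUSION}

We derived the error bound of SIGL by testing the error against a block-constant matrix.
The argument uses nothing about how the ordering is learned, so it applies to any method that sorts, pools, and fits a Lipschitz function.

Like the original statement, Proposition~\ref{prop:main} takes $\etr$ and $\tau$ as given.
It does not show that training makes them small.
Finding conditions under which the GNN achieves $\tau\to0$ is a natural next step.

\appendix
\section{Consistency Analysis}\label{app:proof}

\subsection{Definitions}

\begin{itemize}
\item An $n\times n$ matrix is identified with a step function on $[0,1]^2$ with cells of side $1/n$.
Thus $\ip{M}{N}=n^{-2}\sum_{i,j}M_{ij}N_{ij}$ and $\|M\|_1\le\|M\|_2$.

\item $P_{ij}=\omega(\eta_i,\eta_j)$ is the matrix of edge probabilities, and $\Delta=P^{\hp}-P$.

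\item $I_1,\dots,I_k$ are the consecutive groups of $h$ indices used in Step~2, with the $n-kh<h$ leftover indices added to $I_k$.
Since $1/(k+1)<h/n\le1/k$,
\begin{equation}\label{eq:grid}
|x-a/k|\le2/k\qquad\text{whenever } i\in I_a \text{ and } (i-1)/n\le x\le i/n.
\end{equation}

\item $F$ and $Q$ are the $n\times n$ matrices that equal $f_\theta(a/k,b/k)$ and $\omega(a/k,b/k)$, respectively, on each block $I_a\times I_b$.

\item $\cT$ is the set of \emph{test matrices}: those with entries in $[-1,1]$ that are constant on each block.
\end{itemize}

\subsection{Two lemmas}

\begin{lemma}[Cost of misordering]\label{lem:sort}
$\ip{1-2P}{\Delta}=\|\Delta\|_2^2\le2\cL^2\tau^2$.
\end{lemma}

\begin{proof}
The entries of $P^{\hp}$ are a rearrangement of those of $P$.
Hence $\ip{1}{\Delta}=0$ and $\|\Delta\|_2^2=2\ip{P}{P-P^{\hp}}$, which gives the equality.

By the rearrangement inequality, the bilinear form $B(u,v)=\frac1n\sum_iu_i(v_i-v_{\hp(i)})$ is nonnegative when $u$ and $v$ are nondecreasing.
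If $u$ and $v$ are columns of $P$, the vectors $\cL\eta\pm u$ and $\cL\eta\pm v$ are nondecreasing by the Lipschitz condition, so
\[
0\le B(\cL\eta+u,\cL\eta-v)+B(\cL\eta-u,\cL\eta+v)=2\cL^2B(\eta,\eta)-2B(u,v).
\]
Since $2B(\eta,\eta)=\frac1n\sum_i(\eta_i-\eta_{\hp(i)})^2\le\tau^2$, we obtain $2B(u,v)\le\cL^2\tau^2$.
Let $p_j$ be the $j$th column of $P$, which is also its $j$th row.
Writing $P_{ij}-P^{\hp}_{ij}=(P_{ij}-P_{i\hp(j)})+(P_{i\hp(j)}-P_{\hp(i)\hp(j)})$ gives
\[
2\ip{P}{P-P^{\hp}}=\frac1n\sum_i2B(p_i,p_i)+\frac1n\sum_j2B(p_j,p_{\hp(j)})\le2\cL^2\tau^2.\qedhere
\]
\end{proof}

\begin{lemma}[Test inequality]\label{lem:test}
There is a random variable $r\ge\|P-Q\|_1$ with $\E r\to0$ such that
\begin{equation}\label{eq:test}
\ip{T}{F-Q}\le\etr\|T\|_1+\ip{T}{\Delta}+r\qquad\text{for all }T\in\cT.
\end{equation}
\end{lemma}

\begin{proof}
Pair $T$ with the identity
\[
F-Q=\Delta+(F-A^{\hp})+(A-P)^{\hp}+(P-Q).
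\]
We bound the last three terms in turn.

\emph{Fit.}
On each $h\times h$ pooling window $T$ is constant, so $A^{\hp}$ may be replaced there by its average $\hat H_{ab}$, which is within $\etr$ of $F$.
At most $2hn$ entries lie outside the windows.
Thus $\ip{T}{F-A^{\hp}}\le\etr\|T\|_1+2h/n$.

\emph{Noise.}
Let $\nu\in[0,1]$ be the maximum of $\ip{S}{(A-P)^\sigma}$ over all permutations $\sigma$ and all $S\in\cT$.
By linearity, only the $2^{k^2}$ test matrices with entries $\pm1$ matter.
Fix $S$ and $\sigma$, and condition on $\eta$.
The diagonal contributes at most $1/n$.
The rest is a sum of $\binom n2$ independent centered variables, each confined to an interval of length $2/n^2$.
For every fixed $t>0$, Hoeffding's inequality and a union bound give
\[
\mathbb P(\nu>t+1/n)\le n!\,2^{k^2}e^{-n^2t^2}\longrightarrow0,
\]
because $n\log n+k^2=o(n^2)$.
Hence $\E\nu\to0$.

\emph{Positions.}
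By~\eqref{eq:grid}, $\ip{T}{P-Q}\le\|P-Q\|_1\le2\cL\,(\max_i|\eta_i-i/n|+2/k)$.
The mean of this bound tends to zero by Glivenko--Cantelli.

The lemma follows with $r=2h/n+\nu+\|P-Q\|_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

We first show that, for every realization of the data,
\begin{equation}\label{eq:goal}
\|F-Q\|_2^2\le\etr+2\|\Delta\|_2^2+3r.
\end{equation}

\paragraph{If $\etr\le1/2$, take $T=F-Q$.}
By~\eqref{eq:test} and Cauchy--Schwarz, $\|T\|_2^2\le\|T\|_2(\etr+\|\Delta\|_2)+r$.
Using $2xy\le x^2+y^2$ twice,
\begin{equation}\label{eq:small}
\|F-Q\|_2^2\le(\etr+\|\Delta\|_2)^2+2r\le2\etr^2+2\|\Delta\|_2^2+2r.
\end{equation}
This implies~\eqref{eq:goal}, since $2\etr^2\le\etr$.

\paragraph{If $\etr>1/2$, take $T=1-2Q$.}
Entrywise, $F^2\le F$ and $Q(1-Q)\le\min(Q,1-Q)=(1-|T|)/2$, so
\[
(F-Q)^2\le T(F-Q)+Q(1-Q)\le T(F-Q)+\etr(1-|T|).
\]
Average over the entries and apply~\eqref{eq:test}.
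The terms $\etr\|T\|_1$ cancel, and the equality in Lemma~\ref{lem:sort} gives
\[
\|F-Q\|_2^2\le\etr+\ip{1-2Q}{\Delta}+r=\etr+\|\Delta\|_2^2+2\ip{P-Q}{\Delta}+r.
\]
This implies~\eqref{eq:goal}, since $|\Delta|\le1$ entrywise and $\|P-Q\|_1\le r$.

\medskip
Finally, by~\eqref{eq:grid}, the functions $f_\theta-\omega$ and $F-Q$ differ pointwise by at most $4(\cL+\tL)/k$.
Both take values in $[-1,1]$, so their squares differ by at most twice that amount.
Together with~\eqref{eq:goal} and Lemma~\ref{lem:sort}, this yields
\[
\|f_\theta-\omega\|_2^2\le\etr+4\cL^2\tau^2+3r+8(\cL+\tL)/k.
\]
Taking expectations proves~\eqref{eq:main}.\qed

\paragraph{Remark.}
The first inequality in~\eqref{eq:small} holds for every value of $\etr$.
Using it in place of~\eqref{eq:goal} gives the second bound announced in the introduction,
$\E\|f_\theta-\omega\|_2^2\le\E[(\etr+\sqrt2\,\cL\tau)^2]+o(1)$.

\end{document}
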